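# A Tight Bound on the Gain from Separate Step Lengths in the 1-Norm Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual interior-point methods are usually implemented with separate primal and dual step lengths and analyzed with a common one. In this work, the possible gain is determined for feasible methods, with arbitrary directions, whose steps remain in a 1-norm neighborhood of fixed radius $\theta<1$. Suppose that $K$ steps with separate lengths reduce the duality gap of a Linear Programming problem with $n$ variables by the factor $\exp(-L)$. It is proven that a predictor-corrector algorithm with a common length, started on the central path, covers the same range of gaps in $O\big(\sqrt n\,(1+(K+L)/\log n)\big)$ iterations. For large even $n$ and $K\leqslant n$, this bound is tight over the instances with $L\leqslant 8K$. To show this, a problem is constructed on which, for $3\leqslant L\leqslant n$, a common length forces $\Omega(\sqrt n\,L)$ steps, while an explicit algorithm with separate lengths needs only $O(L\log n)$. These results extend to the $r$-norm, $1\leqslant r\leqslant2$, with $n^{1/(2r)}$ in place of $\sqrt n$.

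**Keywords:** Separate step lengths · Lower bounds · 1-norm neighborhood

## 1 Introduction

Since the work of Karmarkar [8], interior-point methods (IPM) have been among the main tools of Linear Programming (LP). Their primal-dual versions follow the central path inside a prescribed neighborhood. In the 2-norm neighborhood, the predictor-corrector (PC) method of Mizuno, Todd and Ye [11] reduces the duality gap by the factor $\exp(-L)$ in $O(\sqrt n\,L)$ iterations, using one step length for both spaces. Implementations, following Mehrotra [10], use two.

Convergence with two lengths is studied in [9]. Lower bounds for particular algorithms are given in [13,17], and bounds that are exponential in the dimension appear in [1,6]. The iteration count of PC methods is related to a curvature integral in [12,15]. In [2,5], methods are measured against the least number of segments of a polygonal curve in the neighborhood. None of these works determines what a second step length can save.

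In [16], Teixeira and De Almeida adapt the algorithm of Bastos and Paixão [3] to the 1-norm neighborhood and state an $O(n^{3/2}L)$ bound. Their algorithm selects two step lengths, but their analysis uses only one. It is therefore natural to ask how far an iteration bound in this neighborhood can be improved by exploiting both.

The present work answers this question for feasible methods whose steps remain in a neighborhood of fixed radius $\theta<1$. For large even $n$ and $K\leqslant n$, the worst-case number of common steps needed to replace $K$ steps with separate lengths is

$$\Theta\left(\sqrt n\left(1+\frac{K}{\log n}\right)\right).$$

Here the reduction of the gap is restricted by $L\leqslant 8K$, which the damping factor $0.9995$ of [16] guarantees. Thus, one step can save a factor $\sqrt n$, whereas the largest saving that can be sustained is of order $\sqrt n/\log n$. The sustained saving occurs on a problem that is as hard as possible, up to a constant, for a common length. Neither bound restricts the search directions.

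The upper bound rests on a scalar differential equation along the central path. The example combines repeated constraints, as in [6], with the reflection technique of [4,7].

The notation and the algorithms are presented in Sect. 2. The upper bound is proved in Sect. 3 and its tightness in Sect. 4. The last section contains the conclusions.

## 2 Preliminaries

Consider the pair of problems, with $x,v\in\mathbb R^n$,

$$\text{(P)}\ \min\{c^Tx: Ax=b,\ x\geqslant0\},\qquad \text{(D)}\ \max\{b^Tu: A^Tu+v=c,\ v\geqslant0\}.$$

The set $\mathbb F^\circ$ of feasible pairs $z=(x,v)>0$ is assumed to be nonempty. Operations on vectors are componentwise, $e$ is the vector of ones, $\langle y\rangle=e^Ty/n$, and $\|\cdot\|$ is the 2-norm. Two standard facts are used [14]: differences of primal feasible points are orthogonal to differences of dual slacks, and $z\mapsto xv$ is a diffeomorphism of $\mathbb F^\circ$ onto the positive orthant.

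For $z\in\mathbb F^\circ$, let $\mu=\langle xv\rangle$ and $w=xv/\mu$, and call $t=-\log\mu$ the *time* of $z$. For $r\in[1,2]$ and $\theta\in\,]0,1[$, the neighborhood is

$$\mathbb V_r(\theta)=\{z\in\mathbb F^\circ:\|w-e\|_r\leqslant\theta\}\subseteq\mathbb V_2(\theta).$$

In [16] the gap is divided by $n^2$ or $n^{3/2}$ instead of $n$. Adding the components in the defining inequality shows that the resulting set has no point with positive gap for $n\geqslant2$, so the usual normalization is adopted. No result of [16] is used.

Throughout, $\theta$ is fixed and $n$ is sufficiently large. The constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\theta$, unless stated otherwise. For vectors, $O(\cdot)$ refers to the 2-norm.

**Definition 1.** A *step* from $z$ to $z'$ is a curve

$$\big(x+\alpha_p(x'-x),\ v+\alpha_d(v'-v)\big)$$

contained in $\mathbb V_r(\theta)$, along which $\alpha_p$ and $\alpha_d$ move continuously and monotonically from $0$ to $1$. The step is *common* if $\alpha_p=\alpha_d$ throughout. For $I=[t_0,t_0+L]$, let $N^{\rm sep}_r(I)$ be the least number of consecutive steps leading from a time at most $t_0$ to a time at least $t_0+L$. The number $N^{\rm com}_r(I)$ is defined in the same way with common steps.

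The portion of a step between any two of its points $z,z'$ is again a step. By continuity it has a point with $\alpha_p+\alpha_d=1$, that is,

$$z''=\big((1-\alpha)x+\alpha x',\ \alpha v+(1-\alpha)v'\big)\in\mathbb V_r(\theta)\quad\text{for some }\alpha\in[0,1].\tag{1}$$

Two variants of the method of [11] will be used: *Algorithm C*, with a common length, and *Algorithm S*, with separate lengths. Both start at the central point of time $t_0$ and repeat the following computations until the time is at least $t_0+L$.

1. The feasible direction $(-x\tilde p,-v\tilde q)$ with $\tilde p+\tilde q=e$, which is the affine-scaling direction, together with $\tilde h=\|\tilde p-\tilde q\|_\infty$ and $\pi=\langle w\tilde p\rangle$.

2. The vector $\rho_\eta=w\big(\tilde p\tilde q-\eta(\tilde p-\pi e)\big)$. *Algorithm C* takes $\eta=0$. *Algorithm S* takes a minimizer of $\|\rho_\eta\|_r$ over $|\eta|\leqslant\tilde h$, which for $r=1$ is a weighted median computation.

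3. The predicted point $(x-\alpha_px\tilde p,\ v-\alpha_dv\tilde q)$, where
$$\tau=\frac14\min\left\{\frac1{\tilde h},\sqrt{\frac{\theta}{\|\rho_\eta\|_r}}\right\},\qquad \alpha_p=\frac{\tau}{1-\eta\tau/2},\qquad \alpha_d=\frac{\tau}{1+\eta\tau/2}.$$

4. The next iterate, given by a full step from the predicted point along the feasible direction satisfying $v\triangle x+x\triangle v=\mu e-xv$ at that point.

Finally, let $(x(t),v(t))$ be the central point of time $t$, and let a dot denote differentiation in $t$. The vectors $p=-\dot x/x$ and $q=-\dot v/v$ are the orthogonal projections of $e$ onto $\mathbb L=\{\triangle x/x(t):A\triangle x=0\}$ and $\mathbb L^\perp$. With $\bar p=\langle p\rangle$ and $\bar q=1-\bar p$, one has

$$\langle pq\rangle=0,\qquad \|p\|^2=n\bar p,\qquad\|q\|^2=n\bar q,\qquad\|p-\bar pe\|^2=n\bar p\bar q.$$

Put $h=\|p-q\|_\infty$, $\kappa=\|pq\|$ and $G=\sqrt{1+\kappa}$. The integral of $\sqrt\kappa$ is the curvature integral of [15]. Since $(p-q)^2=e-4pq$, one has $1\leqslant h\leqslant2G$ and $|p_i|,|q_i|\leqslant h$.

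If $\bar p\bar q=0$ at some time, then one of the objectives is constant and $\kappa\equiv0$. Apart from this case, which is trivial in Proposition 1, one can define

$$pq=\lambda(p-\bar pe)+\rho,\quad \rho\perp p,q,\qquad R=\|\rho\|,\qquad S=\sqrt{h^2+R},\qquad Z=\frac{\bar p-\bar q}{\sqrt{\bar p\bar q}}.$$

Thus, $R$ is the part of the curvature that a second step length cannot cancel.

## 3 Convergence Analysis

The basic estimates for the algorithms are collected in Lemmas 1 and 2. Lemmas 3, 4 and 5 then lead to a bound on the curvature integral, given in Proposition 1.

**Lemma 1.** *Let $z\in\mathbb V_2(\theta)$ have time $t$. Then,*

$$\|\log(x/x(t))\|\lesssim1,\qquad\|\log(v/v(t))\|\lesssim1,\qquad\|\tilde p-p(t)\|\lesssim h(t).$$

*Proof.* For $s\in[0,1]$, let $w_s=e+s(w-e)$ and let $(x_s,v_s)$ be the feasible pair with products $\mu w_s$. The vectors $\sqrt{w_s}\,\partial_s\log x_s$ and $\sqrt{w_s}\,\partial_s\log v_s$ are orthogonal, with sum $(w-e)/\sqrt{w_s}$. Hence both logarithmic derivatives have norm at most $\theta/(1-\theta)$, which gives the first two bounds.

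Consequently, $p^*=px(t)/x$ and $q^*=qv(t)/v$ are within $O(h)$ of $p$ and $q$. The vectors $\sqrt w(\tilde p-p^*)$ and $\sqrt w(\tilde q-q^*)$ are orthogonal, with sum $\sqrt w(e-p^*-q^*)=O(h)$. The third bound follows. ∎

The next result follows the argument of [11]. In particular, it shows that both algorithms stop after $O(1+\sqrt n\,L)$ iterations.

**Lemma 2.** *The iterates of both algorithms lie in $\mathbb V_r(\theta/4)$. Each iteration consists of two steps, which are common for Algorithm C, and increases the time by at least $8\tau/9$. Moreover, $\tau\gtrsim n^{-1/2}$.*

*Proof.* Let $z\in\mathbb V_r(\theta/4)$. Orthogonality gives $\langle w\tilde p\tilde q\rangle=0$, so that $\pi=\langle w\tilde p^2\rangle$, $1-\pi=\langle w\tilde q^2\rangle$ and $\langle w(\tilde p-\tilde q)^2\rangle=1$. Hence $1\leqslant\tilde h\lesssim\sqrt n$ and $\|\rho_\eta\|_r\leqslant\|w\tilde p\tilde q\|_1\leqslant n/2$. This proves the bound on $\tau$.

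Both lengths lie in $[8\tau/9,8\tau/7]$, so the predicted point is positive. Since $\alpha_p-\alpha_d=\eta\alpha_p\alpha_d$, its products are

$$\mu\,(\chi w+\alpha_p\alpha_d\rho_\eta),\qquad \chi=1-\pi\alpha_p-(1-\pi)\alpha_d\in\left[\tfrac57,\,1-\tfrac89\tau\right].$$

As $\langle\rho_\eta\rangle=0$, the gap is multiplied by $\chi$, and $w$ changes by at most $\frac75\cdot\frac{64}{49}\cdot\frac\theta{16}<\frac\theta4$ in the $r$-norm. The same holds for all smaller values of $\tau$, and both lengths increase with $\tau$. Thus the predictor is a step.

At the predicted point, let $\delta=\|w-e\|_r\leqslant\theta/2$. The corrector preserves $\mu$ and satisfies

$$\frac{\|\triangle x\triangle v\|_1}{\mu}\leqslant\frac12\sum_i\frac{(1-w_i)^2}{w_i}\leqslant\delta^2\leqslant\frac\delta2.$$

At length $s\in[0,1]$ the deviation is therefore at most $(1-s+s^2/2)\delta$. So the corrector is a common step ending in $\mathbb V_r(\theta/4)$. ∎

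The following lemma shows that $Z$ obeys a linear differential equation, up to an error that is quadratic in $R$.

**Lemma 3.** *Along the central path, $|\lambda|\leqslant h$, $\dot{\bar p}=2\lambda\bar p\bar q$, and*

$$\lambda=\frac{\dot Z}{\sqrt{4+Z^2}},\qquad \kappa\leqslant\frac{\sqrt n\,|\dot Z|}{4+Z^2}+R,\qquad|\ddot Z+\dot Z|\leqslant\frac{3(4+Z^2)^{3/2}R^2}{n}.\tag{2}$$

*Moreover, $1/S$ is 4-Lipschitz and $1/G$ is 1-Lipschitz.*

*Proof.* The regression coefficient $\lambda$ is the average of the numbers $1-p_i-p_j$ with weights $(p_i-p_j)^2$. Hence $|\lambda|\leqslant h$.

Let $J$ be the orthogonal reflection that fixes $\mathbb L$. One has $\ddot x/x=p-pq-\dot p\in\mathbb L$ and $\ddot v/v=q-pq+\dot p\in\mathbb L^\perp$. Since $p-\bar pe=\bar qp-\bar pq$, it follows that

$$\dot p=J(pq)=\lambda(\bar qp+\bar pq)+J\rho,\qquad J\rho\perp p,q.\tag{3}$$

Put $D=\bar p\bar q=1/(4+Z^2)$. Taking means in (3) gives $\dot{\bar p}=2\lambda D$. Therefore $\dot D=2\lambda D(\bar q-\bar p)$ and $\dot Z=\lambda D^{-1/2}$. Together with $\kappa^2=n\lambda^2D+R^2$, this proves the first two relations in (2).

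Differentiating $\lambda D=\langle p^2q\rangle$ and using (3), one gets

$$\frac{d}{dt}(\lambda D)=\langle(3pq-p)\dot p\rangle=3\lambda^2D(\bar q-\bar p)+3\langle\rho\,J\rho\rangle-\lambda D.$$

In the derivative of $\dot Z=(\lambda D)D^{-3/2}$ the terms in $\lambda^2$ cancel. What remains is $\ddot Z+\dot Z=3D^{-3/2}\langle\rho\,J\rho\rangle$, which completes (2).

Finally, $\rho\perp e,p$ and $\rho^Tp^2=-R^2$, so (3) gives

$$R\dot R=\rho^T\big((q-p-\lambda e)\dot p\big)=2\lambda(\bar q-\bar p)R^2+\rho^T\big((q-p-\lambda e)J\rho\big).$$

Thus, almost everywhere, $|\dot R|\leqslant4hR$. Also by (3), $|\dot h|\leqslant2(h^2+R)$ and $|\dot\kappa|\leqslant h\kappa$. These bounds imply $|\dot S|\leqslant4S^2$ and $|\dot G|\leqslant G^2$. ∎

Call a closed time interval of length at most $1$ a *cell* if all its times are attained on a single step. The restriction that a step imposes on the central path is obtained next.

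**Lemma 4.** *Let $t\neq t'$ belong to one cell and let $T=|t-t'|$. Suppose that $\bar p$ and $\bar q$ each vary by a factor of at most $\Gamma$ between $t$ and $t'$. Then $S(t)\lesssim1/T$, with a constant depending on $\theta$ and $\Gamma$.*

*Proof.* Quantities without an argument are evaluated at $t$. Let $C_1$ be a large constant. If $\|p-\bar pe\|\leqslant C_1/T$, then $h\lesssim1/T$ and $R\leqslant\|(p-\bar pe)^2\|\lesssim1/T^2$, as required. So assume that $\sqrt{n\bar p\bar q}>C_1/T$.

Put $\sigma=\exp(t-t')$ and

$$\xi=\frac{x(t')}{x(t)}-e\in\mathbb L,\qquad\zeta=\frac{v(t')}{v(t)}-e\in\mathbb L^\perp,\qquad\text{so that}\quad\xi\zeta=(\sigma-1)e-\xi-\zeta.$$

Since $n\mu\langle\xi\rangle=c^T(x(t')-x(t))$ and $c^T\dot x=-n\mu\bar p$ at every time, one has $|\langle\xi\rangle|\asymp T\bar p$. Similarly, $|\langle\zeta\rangle|\asymp T\bar q$.

Apply (1) to points of the step with times $t$ and $t'$, and replace these two points by central points. By Lemma 1, this changes the logarithms of both convex combinations by $O(1)$. Therefore the logarithm of

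$$f=(e+\alpha\xi)(e+(1-\alpha)\zeta)=\alpha^2(e+\xi)+(1-\alpha)^2(e+\zeta)+\alpha(1-\alpha)(1+\sigma)e\tag{4}$$

is within $O(1)$ of a multiple of $e$. As $\langle f\rangle\lesssim1$, it follows that $\|f\|_\infty\lesssim1$ and that $\alpha^2\xi+(1-\alpha)^2\zeta=\delta e+O(1)$ for some scalar $\delta$. Projecting onto $\mathbb L$ and $\mathbb L^\perp$ gives

$$\alpha^2\xi=\delta p+O(1),\qquad(1-\alpha)^2\zeta=\delta q+O(1).\tag{5}$$

Take inner products with $p$ and $q$, respectively, and use $p^T\xi=e^T\xi$ and $q^T\zeta=e^T\zeta$. Then

$$\alpha^2\langle\xi\rangle/\bar p=\delta+O(T/C_1),\qquad(1-\alpha)^2\langle\zeta\rangle/\bar q=\delta+O(T/C_1).$$

One of $\alpha$ and $1-\alpha$ is at least $1/2$. For large $C_1$, this yields first $|\delta|\asymp T$ and then $\alpha,1-\alpha\gtrsim1$.

The terms on the right of (4) are positive, so $\|\xi\|_\infty,\|\zeta\|_\infty\lesssim1$. Hence (5) gives $h\lesssim1/T$ and

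$$\delta^2pq=\alpha^2(1-\alpha)^2\big((\sigma-1)e-\xi-\zeta\big)+O(1).$$

By (5), the right side is within $O(1)$ of the span of $p$ and $q$. Thus $R\lesssim1/T^2$. ∎

A weaker estimate holds without any hypothesis on $\bar p$ and $\bar q$.

**Lemma 5.** *The integral of $S$ over a cell is $O(\log n)$.*

*Proof.* Let $z,z'$ be points of the step at the end times of the cell. Since $x^Tv'+x'^Tv=n(\mu+\mu')$, all ratios $x_i'/x_i$ and $x_i/x_i'$ are $O(n)$.

Cut the step between $z$ and $z'$ where $\alpha_p=2^{-i}$ or $\alpha_p=1-2^{-i}$, for $1\leqslant i\leqslant\lceil\log_2n\rceil$. On each arc, every primal coordinate varies by a bounded factor. By Lemma 1, the cell is therefore covered by $O(\log n)$ subintervals on which each coordinate of $x(t)$, and hence of $v(t)$, varies by a bounded factor. Since

$$n\bar p=\max_{A\triangle x=0,\ \triangle x\neq0}\frac{(c^T\triangle x)^2}{\mu^2\|\triangle x/x(t)\|^2},$$

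and similarly for $\bar q$, these two quantities also vary by a bounded factor. On such a subinterval of length $T$, Lemma 4, with $t'$ the farther endpoint, gives $S\lesssim1/T$. Each subinterval thus contributes $O(1)$. ∎

These results allow one to prove that a logarithmic number of steps covers no more curvature, in order of magnitude, than a single step can.

**Proposition 1.** *If $I$ has length $L$ and $N^{\rm sep}_r(I)\leqslant K$, then*

$$\int_IG\,dt\lesssim n^{1/4}\left(1+\frac{K+L}{\log n}\right).$$

*Proof.* Cut $I$ at the successive maxima of the times of the iterates and at integer distances from $t_0$. This gives at most $K+L$ cells. It suffices to prove that $\int G\lesssim n^{1/4}$ over any block of at most $\gamma\log n$ consecutive cells, where $\gamma>0$ is a small constant.

Put $E=|\dot Z|/(4+Z^2)$. By Lemma 3,

$$G\leqslant n^{1/4}\sqrt E+S,\qquad E\leqslant S/\sqrt{4+Z^2}.$$

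By Lemma 5, $\int S\lesssim\log^2n$ over the block. So it remains to show that $\int\sqrt E\lesssim1$.

Let $Q=n^{1/50}$, and let $t^*$ be the first time of the block at which $S\leqslant Q$ and $|Z|\leqslant Q$. Before $t^*$, or on the whole block if there is no such time, $\sqrt E\leqslant S/\sqrt Q$. This part contributes $O(1)$.

At $t^*$ one has $|\dot Z|\leqslant2Q^2$. Let $I^*$ be the maximal subinterval of the block, starting at $t^*$, on which $S\leqslant Q^3$ and $|Z|\leqslant Q^3$. On $I^*$, relation (2) gives $|\ddot Z+\dot Z|=O(Q^{21}/n)\leqslant n^{-1/2}$. Hence, with

$$Z_0(t)=Z(t^*)+\dot Z(t^*)\big(1-\exp(t^*-t)\big),$$

one has

$$|\dot Z-\dot Z_0|\leqslant n^{-1/2},\qquad|Z-Z_0|\lesssim n^{-1/2}\log n.\tag{6}$$

In particular, $|Z|\leqslant3Q^2$ and $|\lambda|\leqslant2Q^2$ on $I^*$.

Consider the part of a cell that lies in $I^*$, and let $S_0$ be the value of $S$ at its left end. If its length is at most $1/(8S_0)$, then $S\leqslant2S_0$ on it, by Lemma 3. Otherwise, each of its times has a partner in it at distance $\min\{1/(16S_0),Q^{-2}\}$. The logarithmic derivatives of $\bar p$ and $\bar q$ are at most $2|\lambda|$ in absolute value, so Lemma 4 applies with $\Gamma=\exp(4)$. In both cases,

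$$S\leqslant C_2\max\{S_0,Q^2\}$$

on this part, where $C_2\geqslant2$ depends only on $\theta$.

Take $\gamma=1/(100\log C_2)$. Induction over the cells gives $S\leqslant Q^{5/2}$ on $I^*$. Neither inequality defining $I^*$ becomes an equality, so $I^*$ extends to the end of the block.

Finally, (6) and the substitution $s=|\dot Z_0(t)|$ give, for some real number $a$,

$$\int_{I^*}\sqrt E\,dt\lesssim1+\int_0^\infty\frac{ds}{\sqrt{s\,(4+(s-a)^2)}}.$$

The part of the last integral over $[0,1]$ is at most $1$. The rest is bounded independently of $a$, by Hölder's inequality with exponents $3$ and $3/2$. ∎

The upper bound on the gain from separate lengths can now be established.

**Theorem 1.** *If $I$ has length $L$ and $N^{\rm sep}_r(I)\leqslant K$, then Algorithm C crosses $I$ in*

$$O\left(n^{\frac1{2r}}\left(1+\frac{K+L}{\log n}\right)\right)$$

*iterations. In particular, $N^{\rm com}_r(I)$ satisfies the same bound.*

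*Proof.* By Lemma 1, $\tilde h\lesssim G$ and $\|\rho_0\|_r\lesssim n^{1/r-1/2}(\kappa+h^2)\lesssim n^{1/r-1/2}G^2$. By Lemma 2, an iteration starting at time $t$ advances by at least a constant times $n^{1/4-1/(2r)}/G(t)$. Since $1/G$ is 1-Lipschitz, the integral of $G$ over that iteration is $\gtrsim n^{1/4-1/(2r)}$. All iterations but the last lie within $I$, so Proposition 1 completes the proof. ∎

## 4 Tightness Analysis

In order to show that Theorem 1 is attained, a condition that forces common steps to be short is needed.

**Lemma 6.** *Suppose that a fixed set of at least $n/3$ coordinates satisfies $\frac1{10}\leqslant p_i\leqslant\frac9{10}$ on a time interval. Then any common step covers a length $O(n^{-1/(2r)})$ of that interval.*

*Proof.* Let $z,z'$ be points of the step with times $t$ and $t+T$ in the interval, where $T\leqslant1$. Let $(x^m,v^m)$ be their midpoint. The vector

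$$(x'-x)(v'-v)=2xv+2x'v'-4x^mv^m$$

has mean zero, so its $r$-norm is at most $8\theta\mu$.

By Lemma 1, on at least $n/6$ of the given coordinates, both $z$ and $z'$ agree with the corresponding central points up to factors $1+O(n^{-1/2})$. Unless $T\lesssim n^{-1/2}$, these coordinates satisfy $\log(x_i/x_i')\geqslant T/20$ and $\log(v_i/v_i')\geqslant T/20$. Hence $(x_i'-x_i)(v_i'-v_i)\gtrsim T^2\mu$ on them, and $T^2n^{1/r}\lesssim1$. For large $n$ this excludes $T=1$, and therefore also longer intervals. ∎

The problem $(\mathrm P_n)$ is now constructed. For even $n$, let $k=\lceil\log_2n\rceil$, $\ell=2k$ and $M=(n-\ell)/2$. Given real parameters $y,m_1,\dots,m_k$, put $a_0=y$, $d_0=1$ and

$$a_i=\frac{a_{i-1}+d_{i-1}-m_i}{\gamma_i},\qquad d_i=\gamma_im_i,\qquad\gamma_i=2^{2^{k-i}},\qquad g=a_k+d_k.$$

The vector $x$ has $2M$ *heavy* coordinates, namely $M$ copies of $y$ and $M$ copies of $g$. It also has $\ell$ *light* coordinates, namely $a_{i-1}-m_i$ and $d_{i-1}-m_i$ for $1\leqslant i\leqslant k$. These vectors form an affine space $\{Ax=b\}$, and $(\mathrm P_n)$ minimizes $My$ over its nonnegative part. Choosing $y>0$ and $0<m_i<\min\{a_{i-1},d_{i-1}\}$ gives a strictly feasible point.

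To describe the boundary, define for $|s|\leqslant2^k$

$$\omega_0(s)=s,\qquad\omega_i(s)=|\omega_{i-1}(s)|-2^{k-i}.$$

By induction, the zeros of $\omega_i$, $i\geqslant1$, are the odd multiples of $2^{k-i}$. All these functions are affine with slope $\pm1$ between consecutive even integers. At an interior even integer, $\omega_0,\dots,\omega_{k-1}$ are even, and exactly one of them vanishes, changing sign there.

Attach the function $o_l=\omega_{i-1}$ to the light coordinate $x_l=a_{i-1}-m_i$, and $o_l=-\omega_{i-1}$ to $x_l=d_{i-1}-m_i$. Put $\phi(\omega)=\max\{0,2^\omega-2^{-\omega}\}$. Let $X(s)$ be the feasible point with $y=4^s$ and $m_i=\min\{a_{i-1},d_{i-1}\}$ for all $i$. At this point $a_i=2^{s+\omega_i}$ and $d_i=2^{s-\omega_i}$, so

$$X_l(s)=2^s\phi(o_l(s)),\qquad g=2^{-j}y+2^j\quad\text{for odd }j\text{ with }|s-j|\leqslant1.$$

For odd $j$, put $\psi_l^j=\phi(-o_l(j))$. Then, on the whole affine space,

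$$2^{-j}y+2^j-g=\sum_l\psi_l^jx_l.\tag{7}$$

Indeed, let $F_i=2^{-\omega_i(j)}a_i+2^{\omega_i(j)}d_i$. The left side is $F_0-F_k$, and $F_{i-1}-F_i$ consists of the two terms of the sum that belong to the index $i$.

The central path will be compared with a *reference path* $(\hat x,\hat v)$, parametrized by $\mu=\exp(-t)$. Its dual part is $\hat v_i=\mu/\hat x_i$ on heavy coordinates and $\hat v_l=M\mu\psi_l/\hat g$ on light ones. Two kinds of phases alternate.

- In the *edge phase* $j$, one has $\psi=\psi^j$ and $\hat x=X(s)$, where $s$ decreases from $j+1$ to $j-1$ according to
$$\frac1\mu=\frac1{\hat y}+\frac1{\hat y+4^j}.\tag{8}$$
- In the *vertex phase* between adjacent odd integers $j,j'$, one has $\hat x=X((j+j')/2)$ and $\psi=(1-\vartheta)\psi^j+\vartheta\psi^{j'}$, where $\vartheta\in[0,1]$ is given by
$$\frac1\mu=\frac1{\hat y}+\frac{(1-\vartheta)2^{-j}+\vartheta2^{-j'}}{\hat g}.$$

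By (7), $\hat v^Tx-My$ is constant on the affine space, so $\hat v$ is dual feasible. Averaging one such vector from each edge phase gives a positive dual slack, so $\mathbb F^\circ\neq\emptyset$. Also, $\hat x_l\hat v_l=0$ for every light $l$.

Edge phases last $\log(32/3)$ and vertex phases last $\log(3/2)$, with $|\dot s|\asymp1$ and $|\dot\vartheta|\asymp1$, respectively. Let $t_0=\log(9/5)$, which is the beginning of the edge phase $-1$. Every phase that meets $[t_0,t_0+n]$ has neighbors on both sides.

Let $\hat p_i=-\frac{d}{dt}\log\hat x_i$ on heavy coordinates and $\hat p_l=0$ on light ones. In a vertex phase $\hat p=0$. In an edge phase, with $\nu=\hat y/(\hat y+4^j)\in[\frac15,\frac45]$, equation (8) gives the two heavy values

$$\hat p_y=\frac{1+\nu}{1+\nu^2}\in\left[\frac{45}{41},\frac54\right],\qquad\hat p_g=\nu\hat p_y\in\left[\frac3{13},\frac{36}{41}\right].\tag{9}$$

The accuracy of this description is given by the next lemma.

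**Lemma 7.** *Let $\varepsilon=\sqrt{\ell/M}$, and let $\Delta$ be the distance from $t\in[t_0,t_0+n]$ to the nearest change of phase. There is a constant $C_3$ such that, if $\Delta\geqslant C_3\varepsilon$, then*

$$\|p-\hat p\|\lesssim\ell+1/\Delta.$$

*Proof.* Let $(x,v)$ be the central point of time $t$. The relation $(x-\hat x)^T(v-\hat v)=0$ reads

$$\sum_{i\ \rm heavy}\frac{(x_i-\hat x_i)^2}{x_i\hat x_i}+\sum_l\left(\frac{\hat x_l}{x_l}+\frac{\hat v_l}{v_l}\right)=\ell.\tag{10}$$

Each heavy term occurs $M$ times, so $x_i/\hat x_i=1+O(\varepsilon)$ on heavy coordinates.

Put $p^*=-\dot{\hat x}/x\in\mathbb L$ and $q^*=-\dot{\hat v}/v\in\mathbb L^\perp$. Then $\|p-p^*\|\leqslant\|e-p^*-q^*\|$. On heavy coordinates, $p_i^*=\hat p_i+O(\varepsilon)$ and $q_i^*=1-\hat p_i+O(\varepsilon)$. Therefore

$$\|p-\hat p\|\lesssim\sqrt\ell+W,\qquad W=\sum_l\big(|p_l^*|+|q_l^*|\big),$$

and it suffices to prove that $W\lesssim\ell+1/\Delta$.

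Let the nearest change of phase separate the edge phase $j$ from the vertex phase at $s_0=j\pm1$, and put $j'=2s_0-j$. Let $l^*$ be the unique light index with $o_{l^*}(s_0)=0$ and $o_{l^*}(j)=1$. Then $\psi^j_{l^*}=0$ and $\psi^{j'}_{l^*}=3/2$, while

$$\psi_l^{j'}\lesssim\psi_l^j,\qquad X_l(j)\lesssim X_l(s_0)\qquad(l\neq l^*).\tag{11}$$

Indeed, both left sides vanish if $o_l=-o_{l^*}$, and $|o_l(s_0)|\geqslant2$ for the remaining indices.

Suppose first that $t$ is in the edge phase. Then $|\dot{\hat v}_l|\lesssim\hat v_l$ for all $l$. For $l\neq l^*$, either $\hat x_l$ vanishes on the phase or $o_l(s)\geqslant2-|s-s_0|\gtrsim1$. In both cases $|\dot{\hat x}_l|\lesssim\hat x_l$. Hence (10) gives $W\lesssim\ell+2^j/x_{l^*}$.

At $\hat x$, the left side of (7) is zero for $j$, and for $j'$ it equals $(2^{-j'}-2^{-j})(\hat y-4^{s_0})\asymp2^j\Delta$. At $x$, both values change by $O(2^j\varepsilon)$. By (11),

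$$2^j\Delta\lesssim2^j\varepsilon+\sum_l\psi_l^{j'}x_l\lesssim2^j\varepsilon+x_{l^*}+\sum_l\psi_l^jx_l\lesssim2^j\varepsilon+x_{l^*}.$$

For large $C_3$ this gives $x_{l^*}\gtrsim2^j\Delta$, as required.

Suppose now that $t$ is in the vertex phase. Then $\hat x$ is constant, $\vartheta\asymp\Delta$ and $1-\vartheta\gtrsim1$. By (11), $|\dot{\hat v}_l|\lesssim\hat v_l$ for $l\neq l^*$, so these indices contribute $O(\ell)$ to $W$. For the remaining index,

$$|\dot{\hat v}_{l^*}|\lesssim2^{-j}M\mu,\qquad\hat v_{l^*}\asymp2^{-j}M\mu\Delta.$$

Consider the relation $(X(j)-\hat x)^T(v-\hat v)=0$. The heavy coordinates contribute $O(M\mu\varepsilon)$. By (10), (11) and $\hat x_l\hat v_l=0$, the light indices $l\neq l^*$ contribute $O(\mu\ell)=O(M\mu\varepsilon^2)$. Since $X_{l^*}(j)-\hat x_{l^*}=\frac32\,2^j$, it follows that

$$|v_{l^*}-\hat v_{l^*}|\lesssim2^{-j}M\mu\varepsilon.$$

For large $C_3$ this gives $v_{l^*}\geqslant\hat v_{l^*}/2$, and hence $|q^*_{l^*}|\lesssim1/\Delta$. ∎

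The two kinds of steps can now be compared on $(\mathrm P_n)$.

**Theorem 2.** *Let $n$ be large and even, let $3\leqslant L\leqslant n$ and let $I=[t_0,t_0+L]$. On $(\mathrm P_n)$, Algorithm S crosses $I$ in $O(L\log n)$ iterations, whereas $N^{\rm com}_r(I)\gtrsim n^{1/(2r)}L$.*

*Proof.* Consider an iterate of *Algorithm S* with $\Delta\geqslant C_3\varepsilon$, and put $H=\ell+1/\Delta$. By Lemmas 1 and 7, $\tilde h\lesssim H$ and the light part of $\tilde p$ has norm $O(H)$. By feasibility, $\tilde p$ is constant on each heavy block. Its two values $\tilde p_y,\tilde p_g$ are bounded, because $\langle w\tilde p^2\rangle\leqslant1$.

The choice $\eta=1-\tilde p_y-\tilde p_g$ satisfies $|\eta|\leqslant\tilde h$ and gives

$$\rho_\eta=w\big(\langle wf\rangle e-f\big),\qquad f=(\tilde p-\tilde p_ye)(\tilde p-\tilde p_ge).$$

The vector $f$ vanishes on all heavy coordinates. Hence $\|\rho_\eta\|_r\leqslant2\|wf\|_1\lesssim H^2$, and the algorithm has $\tau\gtrsim1/H$.

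Consequently, for $\delta\geqslant C_3\varepsilon$, each phase contains $O(1+\ell\delta)$ iterates with $\Delta\in[\delta,2\delta]$. By Lemma 2, it contains $O(1+\varepsilon\sqrt n)=O(\sqrt\ell)$ iterates with $\Delta<C_3\varepsilon$. Summing over dyadic ranges gives $O(\ell+\log n)=O(\log n)$ iterations per phase, and $I$ meets $O(L)$ phases.

On the middle third of an edge phase, Lemma 7 shows that the heavy values of $p$ and $\hat p$ differ by $O(\ell/\sqrt M)$. By (9),

$$p_y\geqslant1,\qquad\tfrac15\leqslant p_g\leqslant\tfrac9{10}.\tag{12}$$

By Lemma 6, a common step covers a length $O(n^{-1/(2r)})$ of each middle third, and so it meets at most two of them. Since $I$ contains $\lfloor L/\log16\rfloor\gtrsim L$ complete edge phases, the lower bound follows. ∎

The exact order of the gain is obtained by combining the two theorems.

**Theorem 3.** *Fix $\theta\in\,]0,1[$ and $r\in[1,2]$. Let $n$ be large and even, and let $1\leqslant K\leqslant n$. Over all problems with $n$ variables and all intervals $I$ of length at most $8K$ with $N^{\rm sep}_r(I)\leqslant K$,*

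$$\max N^{\rm com}_r(I)\asymp n^{\frac1{2r}}\left(1+\frac K{\log n}\right).$$

*Proof.* The upper bound is Theorem 1. Let $C_4$ be a large constant. If $K\geqslant3C_4\log n$, the lower bound follows from Theorem 2 and Lemma 2 with $L=K/(C_4\log n)$.

For smaller $K$, take $M=n/2$ copies of $y$ and of $g=y+1$, with objective $My$ and no light coordinates. The central path is given by (8) with $j=0$, and its two dual values are $(y+1)/(2y+1)$ and $y/(2y+1)$. Both $x(t)$ and $v(t)$ move monotonically on lines, so every bounded portion of the path is a single step. On a unit time interval with $y\in[\frac14,4]$, relation (9) and Lemma 6 give $N^{\rm com}_r(I)\gtrsim n^{1/(2r)}$. ∎

The single-step example also occurs in the class of problems considered in [3]. For even $N$, take the $N\times N$ assignment problem with cost $1$ when $i+j$ is odd and cost $0$ otherwise. Its central dual slacks are $y$ and $y+1$, with $2/(N\mu)=1/y+1/(y+1)$. Up to scaling, this is the same path with primal and dual exchanged.

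The last result shows that separate lengths do not improve the worst-case order given by Lemma 2.

**Proposition 2.** *Add to $(\mathrm P_n)$ a further $M$ variables, each constrained to equal $1$. For $n$ and $I$ as in Theorem 2, the resulting problem has $N^{\rm sep}_1(I)\gtrsim\sqrt n\,L$.*

*Proof.* The new coordinates have $p_i=0$ and the others are unchanged. Let $z,z'$ lie on a step, with times $t$ and $t+T$ in the middle third of an edge phase, and let $z''$ be given by (1).

In each of the three large blocks, choose a coordinate at which $w,w',w''$ are $1+O(1/n)$ and the logarithms in Lemma 1 are $O(n^{-1/2})$. Unless $T\lesssim n^{-1/2}$, relation (12) shows that the three ratios $Y=x_i'/x_i$ are of order $1$ and at mutual distances $\gtrsim T$.

Expanding $x_i''v_i''$ as in (4), one sees that $\alpha^2Y+(1-\alpha)^2\exp(-T)/Y$ has the same value at these three ratios, up to $O(1/n)$. Its second divided difference gives $(1-\alpha)^2\lesssim1/(nT^2)$, and its first divided difference then gives $\alpha^2\lesssim1/(nT^2)$. Thus $T\lesssim n^{-1/2}$, and the steps are counted as in Theorem 2. ∎

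## 5 Conclusions

In this work, the effect of a second step length was determined for feasible methods whose steps remain in a 1-norm neighborhood of fixed radius $\theta<1$. Within this class, the order $n^{3/2}$ stated in [16] can be lowered to $\sqrt n$, and no further, with one length or with two. On individual problems, the second length can replace $\sqrt n\,L$ by $L\log n$. For large even $n$, $K\leqslant n$ and $L\leqslant8K$, the worst-case cost of replacing $K$ steps by common ones is $\Theta(\sqrt n(1+K/\log n))$. In the 2-norm neighborhood it is $\Theta(n^{1/4}(1+K/\log n))$.

The results are asymptotic and the constants have not been optimized. Rules that test only an endpoint, such as that of [16], are covered only when their steps satisfy Definition 1. The gain for steps that leave the neighborhood and return to it remains to be studied, as does the gain for $r>2$.

## References

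1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. arXiv:2206.08810 (2022)
3. Bastos, F., Paixão, J.: Interior-point approaches to the transportation and assignment problems on microcomputers. Investigação Operacional **13**(1), 3–15 (1993)
4. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**(2), 193–205 (2001)
5. Dadush, D., Ma, H., Natura, B., Végh, L.A.: Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. Preprint, https://homepages.cwi.nl/~dadush/papers/trust-region.pdf
6. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**(1), 1–14 (2008)
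7. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: IPCO 2011. LNCS, vol. 6655, pp. 287–300 (2011)
8. Karmarkar, N.K.: A new polynomial-time algorithm for linear programming. Combinatorica **4**, 373–395 (1984)
9. Kojima, M., Megiddo, N., Mizuno, S.: Theoretical convergence of large-step primal-dual interior point algorithms for linear programming. Math. Program. **59**, 1–21 (1993)
10. Mehrotra, S.: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
11. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**(4), 964–981 (1993)
12. Monteiro, R.D.C., Tsuchiya, T.: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. Math. Program. **115**, 105–149 (2008)
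13. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Optimization Online (2014)
14. Roos, C., Terlaky, T., Vial, J.-P.: Interior Point Methods for Linear Optimization. Springer, New York (2006)
15. Sonnevend, G., Stoer, J., Zhao, G.: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553 (1991)
16. Teixeira, A., De Almeida, R.: A convergence analysis of a 1-norm neighborhood Mehrotra-type algorithm. In: ICCSA 2026 Workshops. LNCS, vol. 16760, pp. 293–305 (2027)
17. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
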